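# Depth Sets the Generalization Exponent of Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Gholami and Seferoglu (2025) argue that one round of federated averaging over $K$ iid clients divides the generalization error by $K^2$, and that the representation extractor should be aggregated less often than the head. We determine the exponent of $K$ for noisy sparse regression with Gaussian inputs, where the extractor is a diagonal linear network with $L\ge2$ layers, trained by gradient flow from vanishing initialization. One aggregation divides the generalization error by $\Theta(K^L)$ and the excess risk by $\Theta(K^{2L-1})$, until the cost of estimating the signal takes over. Thus $K^2$ is attained at depth two and exceeded at every greater depth. We prove matching lower bounds. With $N$ samples in total, the best choice of $K$ gives worst-case excess risk $\tilde\Theta(N^{-1+1/(2L)})$ at fixed sparsity, while centralized training of the same network has at best a logarithmic rate. The same exponents hold for FedALS with a continuously aggregated head. This gives a non-iid problem on which FedALS learns, while one-round FedAvg and every method that interpolates the pooled data have excess risk bounded away from zero.

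## 1 Introduction

In federated averaging (FedAvg), clients train copies of a model on their own data and a server averages the parameters (McMahan et al., 2017). Each client may overfit badly. We ask how much of this overfitting survives the averaging.

The established answer is a fraction of order $1/K$ (Barnes et al., 2022). Gholami and Seferoglu (2025, Theorem 4.1) give a bound of the form
$$
\Delta\le\frac{\kappa}{K^2}\,\Delta_{\rm loc}+\frac2K\sqrt{\kappa\,\bar\delta\,\Delta_{\rm loc}}. \tag{1}
$$
Here $\Delta$ and $\Delta_{\rm loc}$ are the expected generalization errors of the averaged and local models, and $\kappa$ is a condition number. The quantity $\bar\delta$ is the expected increase of a client's training loss caused by averaging. They drop the second term for iid data and obtain the rate $1/K^2$. They then propose FedALS, which aggregates the head often and the extractor rarely.

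With finite samples, however, $\bar\delta$ does not vanish for iid data. In Gaussian mean estimation, $\Delta=\Delta_{\rm loc}/K$ exactly (Barnes et al., 2022). Moreover, the proof of (1) treats the average of the parameters as the average of the models, and for a deep extractor these differ. So (1) does not tell us whether a trained network achieves $1/K^2$, or whether it can do better. We answer both questions by using this difference.

*Contribution I: The Exact Exponent.* We prove $\Delta\asymp K^{-L}\Delta_{\rm loc}$ for an extractor with $L$ layers, and we identify the leading term. The mechanism is visible in a small example.

**Example 1.** Let each feature reach the output through a chain of $L$ weights. Suppose client $k$ fits a noisy label by setting the weights of one chain to $1$, while the other clients leave that chain at $0$. After averaging, each of these weights is $1/K$, so the chain carries $K^{-L}$ of the label. A chain on which all clients agree is unchanged.

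With Gaussian data, no feature is private to a client, and the clients do not know which features carry the signal. We show that training nevertheless produces this structure: the clients nearly agree on the signal and fit their noise on nearly disjoint features.

*Contribution II: Lower Bounds.* No symmetric local training rule with equal nonnegative layers improves the excess-risk exponent $2L-1$. We also determine the best rate obtainable by choosing $K$, up to logarithms. It approaches the order $1/N$ as the depth grows, with no explicit regularization or early stopping.

*Contribution III: Differentiated Aggregation.* The same law holds when the head is aggregated continuously and its inputs are non-iid. We give a problem where aggregating both parts continuously fails, aggregating both once fails, and FedALS succeeds.

## 2 Related Work

Barnes et al. (2022) prove the factor $1/K$ as an identity for location models with Bregman losses. They also give an $O(1/K)$ bound for Lipschitz losses and nonlinear models. Stability analyses give bounds inversely proportional to the total sample size (Sun et al., 2023; Lei et al., 2023; Le Bars et al., 2024). Other bounds grow with the number of rounds (Sefidgaran et al., 2024; Kavian et al., 2026). We are not aware of an earlier proof that a trained network has a generalization exponent that grows with depth.

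The idea behind Example 1 comes from model merging. Lin et al. (2024) and Ramé et al. (2024) study models that are assumed to select features through binary masks. Ramé et al. observe that a feature selected with probability $\pi$ receives weight $\pi^2$ under parameter averaging and $\pi$ under ensembling, and they suggest higher powers for deeper networks. Zaman et al. (2024) find empirically that merging erases unshared memorization. Our addition is to derive the selection from training, and to obtain matching finite-sample bounds on generalization error and risk.

Diagonal networks with small initialization converge to the minimum $\ell_1$-norm interpolator (Woodworth et al., 2020). For $n$ noisy samples in dimension $d$, this interpolator has excess risk of order $\sigma^2/\log(d/n)$ (Chatterji and Long, 2022; Wang et al., 2022). We need a finer fact: its error on the true support is polynomially small, even when a shared head couples the clients. Arithmetic averages of sparse estimators are studied by Koriyama et al. (2024) and Bolouri (2026). That aggregation rule is the case $L=1$ of ours.

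## 3 Background and Problem Statement

### 3.1 Preliminaries and Notation

There are $K$ clients with $n$ independent samples each, and $N=nK$. A sample of client $k$ has input $x=(x^h,x^\phi)$ and label
$$
y=\langle h^*,x^h\rangle+\langle w^*,x^\phi\rangle+\sigma\xi ,
$$
where $x^h\sim\mathcal N(0,\Sigma_k)$ in $\mathbb R^p$, $x^\phi\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$ are independent. We assume $0\prec\Sigma_k\preceq2I_p$ and $\frac1K\sum_k\Sigma_k=I_p$. The case $p=0$ is allowed, and then the clients are iid. The local dataset $S_k$ consists of input matrices $U_k\in\mathbb R^{n\times p}$, $X_k\in\mathbb R^{n\times d}$ and labels $y_k$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $t^\pm=\max(\pm t,0)$. Powers of vectors are taken entrywise. Put
$$
\rho=\frac Nd,\qquad \omega=\frac{(p+s)\log d}{n},\qquad \Lambda=\log\frac dn .
$$
The positive constants $c,C$, and those in $O(\cdot)$, depend only on the depth $L$.

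**Assumption 1.** The vector $w^*$ has at most $s$ nonzero entries, where $s\ge1$, and $\|w^*\|_1\le n\sigma$. Also $K\le n$ and $\rho,\omega\le c_0$, for a sufficiently small constant $c_0=c_0(L)$.

### 3.2 Generalization Error

We use the squared loss. Let $R_k$ and $R_{S_k}$ be the population and empirical risks of client $k$, and let $R$ and $R_S$ be their averages over $k$. For an aggregated model $\hat\theta$, define
$$
\Delta=\mathbb E[R(\hat\theta)-R_S(\hat\theta)],\qquad \mathcal E=\mathbb E R(\hat\theta)-\sigma^2 .
$$
For the local models $\theta_k$ just before aggregation, define
$$
\Delta_{\rm loc}=\frac1K\sum_k\mathbb E[R_k(\theta_k)-R_{S_k}(\theta_k)],\qquad \mathcal E_{\rm loc}=\frac1K\sum_k\mathbb E R_k(\theta_k)-\sigma^2 .
$$

### 3.3 Representation Learning

The extractor has weights $\phi=(u^{(i)},v^{(i)})_{i=1}^L$, each in $\mathbb R^d$, with $L\ge2$. Set
$$
w(\phi)=u^{(1)}\odot\cdots\odot u^{(L)}-v^{(1)}\odot\cdots\odot v^{(L)} .
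$$
The extractor maps $x$ to $(x^h,\langle w(\phi),x^\phi\rangle)\in\mathbb R^{p+1}$. The head has weights $h\in\mathbb R^p$ and outputs $\langle h,x^h\rangle+\langle w(\phi),x^\phi\rangle$.

### 3.4 Federated Learning

We study a continuous-time, full-batch version of FedALS. The head is aggregated at every instant, while the extractors are trained locally:
$$
\dot h=-\frac1K\sum_k\nabla_hR_{S_k}(h,\phi_k),\qquad \dot\phi_k=-\nabla_\phi R_{S_k}(h,\phi_k). \tag{2}
$$
Initially $h=0$ and every extractor weight equals $\varepsilon>0$. After convergence, the server averages the extractors once. For $p=0$ this is one-round FedAvg with local empirical risk minimization.

**Lemma 3.1.** *Under Assumption 1, almost surely, the problem*
$$
\min_{h,w_1,\dots,w_K}\ \sum_k\|w_k\|_1\quad\text{subject to}\quad U_kh+X_kw_k=y_k\ \text{ for all }k \tag{3}
$$
*has a unique solution $(\hat h,w_1,\dots,w_K)$, and each $w_k$ has at most $n$ nonzero entries. The flow (2) converges. As $\varepsilon\to0$, its limit tends to $h=\hat h$, $u_k^{(i)}=(w_k^+)^{1/L}$, $v_k^{(i)}=(w_k^-)^{1/L}$.*

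*Proof:* See Appendix A. $\square$

Our results concern this limit. The local models are $\theta_k=(\hat h,\phi_k)$. They interpolate, so $\Delta_{\rm loc}=\sigma^2+\mathcal E_{\rm loc}$. The aggregated model has head $\hat h$ and coefficients
$$
\hat w=P_L(w_1,\dots,w_K):=\Big(\frac1K\sum_k(w_k^+)^{1/L}\Big)^L-\Big(\frac1K\sum_k(w_k^-)^{1/L}\Big)^L. \tag{4}
$$

## 4 Sharp Generalization Bounds

### 4.1 One-Round Generalization Error

**Theorem 4.1.** *Let $p=0$ and let Assumption 1 hold. One-round FedAvg satisfies*
$$
\Delta=2\sigma^2\big(K^{-L}-K^{-2L}\big)+K^{-2L}\Delta_{\rm loc}+O\big(\sigma^2\rho^{1/3}K^{-L}+\sigma^2\omega\big), \tag{5}
$$
$$
\mathcal E=(1+O(\rho))\,K^{1-2L}\,\mathcal E_{\rm loc}+O(\sigma^2\omega), \tag{6}
$$
$$
c\sigma^2/\Lambda\le\mathcal E_{\rm loc}\le C\sigma^2,\qquad \mathcal E\ge c\sigma^2K^{1-2L}/\Lambda. \tag{7}
$$
*In particular, $cK^{-L}\le\Delta/\Delta_{\rm loc}\le CK^{-L}$ whenever $K^L\omega\le c$.*

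*Proof:* See Appendix B. $\square$

**Remark 4.2.** Appendices B and C use only (3) and (4), and they remain valid for $L=1$. In that case (4) averages the clients' predictions. Ensembling the same local networks therefore gains only a factor of order $K$ in both (5) and (6).

**Discussion.** The local predictors do not depend on $L$. Depth acts only through the aggregation, where each additional layer gains a factor $K$ in generalization error and $K^2$ in excess risk. The order $1/K^2$ proposed by Gholami and Seferoglu is exact at $L=2$, and no fixed power of $K$ limits the gain across depths.

A useless model, such as the zero predictor, can also have a small generalization error. Equation (6) rules out that explanation here, since the averaged model predicts better than the local ones. The term $\sigma^2\omega$ is the usual cost of sparse estimation from $n$ samples.

### 4.2 Limits on Further Improvement

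The exponent in (6) cannot be improved by changing the initialization scale, the stopping time or the weight decay of the local flow.

**Theorem 4.3.** *Let $p=0$. Suppose the clients train independently, by any rules that return equal nonnegative layers $u_k^{(i)}=u_k$ and $v_k^{(i)}=v_k$. Suppose that negating feature $j$ in a client's data swaps $u_{kj}$ and $v_{kj}$, in distribution if the rule is randomized. Let $w_k=u_k^L-v_k^L$, and let $\hat w$ be the coefficients of the averaged network. Then, for every $j$ with $w_j^*=0$,*
$$
\mathbb E\,\hat w_j^2\ \ge\ K^{1-2L}\cdot\frac1K\sum_k\mathbb E\,w_{kj}^2 .
$$

*Proof:* See Appendix C. $\square$

For fixed $N$, using more clients removes more noise but leaves each client with fewer samples. The next theorem resolves this trade-off for the model (4).

**Theorem 4.4.** *Let $p=0$, and let $\mathcal E^*$ be the supremum of $\mathcal E$ over the vectors $w^*$ allowed by Assumption 1. Under that assumption,*
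$$
c\sigma^2\Big(\frac{K^{1-2L}}{\Lambda}+\frac{s\Lambda}{n}\Big)\le\mathcal E^*\le C\sigma^2\Big(K^{1-2L}+\frac{s\log d}{n}\Big). \tag{8}
$$
*Hence $\mathcal E^*\ge c\sigma^2(s/N)^{1-1/(2L)}$ for every admissible $K$. If $K$ is within a factor of two of $(N/(s\log d))^{1/(2L)}$, then*
$$
\mathcal E^*\le C\sigma^2\Big(\frac{s\log d}{N}\Big)^{1-1/(2L)} .
$$

*Proof:* See Appendix C. $\square$

Up to logarithms, the best rate is $N^{-1/2}$ for ensembling, $N^{-3/4}$ at depth two and $N^{-5/6}$ at depth three.

## 5 FedALS with a Deep Extractor

Aggregating the head makes every local model depend on all the data. This does not change the exponents.

**Theorem 5.1.** *Under Assumption 1, the conclusions of Theorem 4.1 hold for FedALS with any $p\ge0$, uniformly over the covariances $\Sigma_k$.*

*Proof:* See Appendix B. $\square$

We now compare FedALS with schedules that treat the head and the extractor alike. Parts (b) and (c) below adapt known lower bounds of Muthukumar et al. (2020) and Chatterji and Long (2022).

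**Theorem 5.2.** *Let Assumption 1 hold. In (a) and (c), training is by gradient flow to convergence, with $\varepsilon\to0$.*

*(a) If both parts are aggregated only at the end, then $\mathcal E\ge\frac{\sigma^2}{NK}\sum_k\operatorname{tr}\Sigma_k^{-1}$.*

*(b) Every method whose output has $R_S=0$ satisfies $\mathcal E\ge c\sigma^2N/d$.*

*(c) If both parts are aggregated at every instant, then $\mathcal E\ge c\sigma^2/\log(d/N)$.*

*Proof:* See Appendix D. $\square$

Part (c) is centralized training. When $d$ is polynomial in $N$, its excess risk is at least of order $\sigma^2/\log N$.

**Example 2.** Fix $s$, and take $p=2$ and $d=\lceil N/c_0\rceil$. Let $K$ be even and of order $(N/\log N)^{1/(2L)}$. Half of the clients have $\Sigma_k=\operatorname{diag}(2-1/N,\,1/N)$, and the others have these entries reversed. For large $N$, Theorems 5.1 and 5.2 give the following.

| Method | Excess risk |
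|---|---|
| One-round FedAvg | $\ge\sigma^2$ |
| FedAvg with continuous aggregation | $\ge c\sigma^2$ |
| Any schedule that reaches zero training loss | $\ge c\sigma^2$ |
| FedALS as in Section 3.4 | $\le C\sigma^2(\log N/N)^{1-1/(2L)}$ |

The two parts need different schedules. No client can estimate the head alone, so the head must be trained jointly. The extractor can fit all the noise, so it benefits from being trained separately.

## 6 Conclusion

For diagonal networks in sparse regression, the exponent of $K$ in the one-round generalization error equals the depth of the extractor. The excess risk has exponent $2L-1$, and both exponents survive continuous aggregation of the head.

These results concern a specific architecture, gradient flow from vanishing initialization, and one aggregation of the extractor. They are not bounds for general networks. Our comparisons also do not cover explicit regularization, or FedAvg stopped after an intermediate number of rounds. It remains open how quickly repeated aggregations restore the memorized noise.

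## Appendix A. Proof of Lemma 3.1

The dynamical argument follows Woodworth et al. (2020), with the shared head added.

**Uniqueness.** Almost surely, any $n$ columns of $X_k$ are linearly independent, and no $n+1$ signed columns with distinct indices lie on an affine hyperplane. By complementary slackness, $\min\{\|w\|_1:X_kw=r\}$ then has a unique solution for every $r$, with at most $n$ nonzero entries.

The sum of these minima over $k$ is a polyhedral norm on $\mathbb R^N$. Problem (3) minimizes this norm at $y-Uh$, where $y$ and $U$ stack the clients' data. The matrix $U$ has a density and is independent of the $X_k$. So, almost surely, $U$ is injective and the direction space $V$ of every face of the unit ball satisfies
$$
V\cap\operatorname{range}U=\{0\}\quad\text{or}\quad V+\operatorname{range}U=\mathbb R^N .
$$
Suppose $h\ne h'$ are both optimal. The optimal value is then positive. A dual optimum $\lambda\ne0$ satisfies $U^\top\lambda=0$ and exposes a face containing both normalized residuals. For this face, $V$ contains $U(h-h')\neq0$, and $V+\operatorname{range}U\subseteq\lambda^\perp$. This is a contradiction.

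**Convergence.** Along (2), the derivative of $\sum_kR_{S_k}\ge0$ is $-K\|\dot h\|^2-\sum_k\|\dot\phi_k\|^2$, so the flow exists for all time. The layers stay equal by symmetry. With $\lambda_k(t)=\frac2n\int_0^t(y_k-U_kh-X_kw_k)$, the equations become
$$
\dot u_k=u_k^{L-1}\odot X_k^\top\dot\lambda_k,\qquad \dot v_k=-v_k^{L-1}\odot X_k^\top\dot\lambda_k,\qquad Kh=\sum_kU_k^\top\lambda_k .
$$
The extractor weights stay positive. Putting $f_\varepsilon(u)=\int_\varepsilon^ut^{1-L}dt$, we get $f_\varepsilon(u_k)=-f_\varepsilon(v_k)=X_k^\top\lambda_k$.

On the curve $f_\varepsilon(u)+f_\varepsilon(v)=0$, the quantity $w=u^L-v^L$ increases with $u$ and takes every real value. Hence $\psi_\varepsilon(w):=f_\varepsilon(u)$ is odd, continuous and strictly increasing. Write $z=(h,w_1,\dots,w_K)$, and write the constraints of (3) as $Az=y$. The function
$$
\Phi_\varepsilon(z)=\frac K2\|h\|^2+\sum_{k,j}\int_0^{w_{kj}}\psi_\varepsilon
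$$
is strictly convex and coercive, and $\nabla\Phi_\varepsilon(z(t))=A^\top\lambda(t)$.

Let $z_\varepsilon$ minimize $\Phi_\varepsilon$ on $\{Az=y\}$, with $\nabla\Phi_\varepsilon(z_\varepsilon)=A^\top\lambda_\varepsilon$. Then
$$
\frac{d}{dt}\|\lambda-\lambda_\varepsilon\|^2=-\frac4n\langle\nabla\Phi_\varepsilon(z)-\nabla\Phi_\varepsilon(z_\varepsilon),z-z_\varepsilon\rangle\le0 .
$$
The inner product is bounded away from zero outside any ball around $z_\varepsilon$. Thus $z(t)\to z_\varepsilon$ along a sequence of times. Since $A^\top$ is injective, $\lambda(t)\to\lambda_\varepsilon$ along that sequence, and then for all $t\to\infty$ by monotonicity. Strict monotonicity of $\psi_\varepsilon$ gives $z(t)\to z_\varepsilon$.

**Vanishing initialization.** On the curve above, $\min(u,v)\le\varepsilon$ and $|w|\le\max(u,v)^L\le|w|+\varepsilon^L$. Since $f_\varepsilon(1)\to\infty$, we have $\psi_\varepsilon(w)/f_\varepsilon(1)\to\operatorname{sign}w$. So $\Phi_\varepsilon/f_\varepsilon(1)\to\sum_k\|w_k\|_1$ pointwise, and locally uniformly by convexity. The limit has a unique constrained minimizer, so convexity implies that $z_\varepsilon$ converges to it. The bounds on $\min(u,v)$ and $\max(u,v)$ give the limits of the weights. $\square$

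## Appendix B. Proof of Theorems 4.1 and 5.1

Both (3) and (4) are positively homogeneous, so we take $\sigma=1$. Fix a set $J$ of $s$ indices containing the support of $w^*$. Put $q=p+s$ and $m=d-s\ge d/2$. Let $\xi_k$ be the noise vector of client $k$, and define
$$
G_k=[\,U_k\Sigma_k^{-1/2},\ (X_k)_J\,]\in\mathbb R^{n\times q},\qquad Z_k=(X_k)_{J^c}\in\mathbb R^{n\times m}.
$$
The entries of $\xi_k,G_k,Z_k$ are independent standard Gaussians. Define the norm $\nu_k(r)=\min\{\|\gamma\|_1:Z_k\gamma=r\}$ on $\mathbb R^n$.

We split the solution of (3) as
$$
a=\hat h-h^*,\qquad b_k=(w_k-w^*)_J,\qquad \delta_k=(\Sigma_k^{1/2}a,\ b_k),\qquad \gamma_k=(w_k)_{J^c}.
$$
Then
$$
Z_k\gamma_k=\xi_k-G_k\delta_k,\qquad R_k(\theta_k)=1+\|\delta_k\|^2+\|\gamma_k\|^2. \tag{9}
$$
The constants $c,C$ below do not depend on $c_0$, which is chosen last. Note that $1/n\le\omega\le c_0$.

### B.1 Gaussian Estimates

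**Lemma B.1.** *With probability at least $1-n^{-20}$, the following hold for every client, whose index we omit.*

- *(G1) $n/2\le\|\xi\|^2\le2n$, $\ \|G\|\le2\sqrt n$, $\ \|G^\top\xi\|\le Cn\sqrt\omega$, and $\big|\|Z\|_F^2/(nm)-1\big|\le C\omega$.*
- *(G2) $\big|\|Zx\|-\sqrt n\|x\|\big|\le\frac12\sqrt n\|x\|+C\sqrt\Lambda\|x\|_1$ for all $x\in\mathbb R^m$.*
- *(G3) $\nu(r)\le C\|r\|/\sqrt\Lambda$ for all $r$, and $\nu(\xi)\ge c\sqrt{n/\Lambda}$.*
- *(G4) $\big|\nu(\xi-G\delta)/\nu(\xi)-\sqrt{1+\|\delta\|^2}\big|\le C(\sqrt\omega\|\delta\|+\omega)$ whenever $\|\delta\|\le1$.*

*Proof.* Since $K\le n$, a failure probability $O(n^{-22})$ per client suffices. Item (G1) is standard Gaussian and chi-square concentration.

For $g\sim\mathcal N(0,I_m)$, let $T(g)=\|(|g|-2\sqrt\Lambda)^+\|$. The scalar bound $\mathbb E((|g_1|-t)^+)^2\le e^{-t^2/2}$ gives $\mathbb ET(g)\le n/\sqrt d$. Also, for every $x$,
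$$
|\langle g,x\rangle|\le2\sqrt\Lambda\|x\|_1+T(g)\|x\|. \tag{10}
$$

*(G2).* The matrix deviation inequality (Liaw et al., 2017) states that, for bounded $D\subset\mathbb R^m$, with probability at least $1-2e^{-t^2}$,
$$
\sup_{x\in D}\big|\|Zx\|-\sqrt n\|x\|\big|\le C_1\Big(\mathbb E\sup_{x\in D}|\langle g,x\rangle|+t\sup_{x\in D}\|x\|\Big).
$$
Take $D=\{x:\frac12\sqrt n\|x\|+4C_1\sqrt\Lambda\|x\|_1\le1\}$ and $t=5\sqrt{\log n}$. By (10), the right side is at most $\frac12+2C_1\sqrt{n/d}+2C_1t/\sqrt n\le1$. Homogeneity gives (G2).

*(G3).* The Gaussian $\ell_1$-quotient property (Foucart and Rauhut, 2013, Chapter 11) states that, for $m\ge2n$, with probability at least $1-e^{-cn}$, all $r$ satisfy $\nu(r)\le C\|r\|/\sqrt{\log(em/n)}$. This is the first claim.

Let $\gamma$ attain $\nu(\xi)$. By (G1), (G2) and the first claim, $\|\gamma\|\le C$. The vector $g=Z^\top\xi/\|\xi\|$ is standard Gaussian, and $T$ is 1-Lipschitz. So $T(g)\le n/\sqrt d+C\sqrt{\log n}\le C\sqrt{c_0n}$ with the required probability. By (10),
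$$
\sqrt{n/2}\le\|\xi\|=\langle g,\gamma\rangle\le2\sqrt\Lambda\,\nu(\xi)+C\sqrt{c_0n},
$$
which gives the second claim.

*(G4).* We use the rotation argument of Maurey and Pisier (Pisier, 1986); see Schechtman (2006) for increment bounds of this kind. Condition on a matrix $Z$ for which $\nu$ is $\ell$-Lipschitz, with $\ell=C/\sqrt\Lambda$.

Fix $\delta$ with $t=\|\delta\|\in(0,1]$. Put $g=-G\delta/t$ and $\xi_\beta=\xi\cos\beta+g\sin\beta$. With $\vartheta=\arctan t\le t$, we have $\xi-G\delta=\sqrt{1+t^2}\,\xi_\vartheta$ and, almost surely,
$$
\nu(\xi_\vartheta)-\nu(\xi)=\int_0^\vartheta\langle\nabla\nu(\xi_\beta),\xi_\beta'\rangle\,d\beta .
$$
The derivative $\xi'_\beta$ is standard Gaussian and independent of $\xi_\beta$. Jensen's inequality gives, for all real $\lambda$,
$$
\mathbb E\exp\big(\lambda(\nu(\xi_\vartheta)-\nu(\xi))\big)\le\exp(\lambda^2\ell^2t^2/2).
$$
Take a $(1/n)$-net of the unit ball with at most $(3n)^q$ points. By a union bound, on this net,
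$$
\big|\nu(\xi-G\delta)-\sqrt{1+t^2}\,\nu(\xi)\big|\le C\ell t\sqrt{q\log n}.
$$
Moving $\delta$ by $1/n$ changes the left side by at most $2\ell/\sqrt n+\nu(\xi)/n$. Dividing by $\nu(\xi)\ge c\ell\sqrt n$ proves (G4). $\square$

Let $\mathcal G$ be the event that (G1)–(G4) hold for all clients. It is invariant under signed permutations of the columns of each $Z_k$.

### B.2 The Local Models

**Lemma B.2.** *On $\mathcal G$, for every $k$,*
$$
\|\delta_k\|^2\le C\omega,\qquad \|\gamma_k\|_1\le C\sqrt{n/\Lambda},\qquad c/\Lambda\le\|\gamma_k\|^2\le C .
$$
*The complement of $\mathcal G$ contributes $O(1/n)$ to the expectations of $R_k(\theta_k)$, $R_k(\hat\theta)$ and $R_{S_k}(\hat\theta)$.*

*Proof.* Put $M_k=\nu_k(\xi_k)$. On $\mathcal G$, each $M_k$ is of order $\sqrt{n/\Lambda}$. For $\delta\in\mathbb R^q$ with last $s$ coordinates $b$, define
$$
F_k(\delta)=\|w_J^*+b\|_1-\|w_J^*\|_1+\nu_k(\xi_k-G_k\delta)-M_k .
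$$
This function is convex and vanishes at $0$. The vector $(a,b_1,\dots,b_K)$ minimizes $\sum_kF_k(\delta_k)$.

Write $t=\|\delta\|$. The difference of $\ell_1$ norms is at most $\sqrt s\,t\le CM_k\sqrt\omega\,t$ in absolute value. For $t\le1$, we have $t^2/3\le\sqrt{1+t^2}-1\le t^2/2$. So (G4) gives
$$
t^2/4-C\omega\le F_k(\delta)/M_k\le t^2+C\omega\qquad(t\le1). \tag{11}
$$
By convexity, $F_k(\delta)/M_k\ge t/5$ for $t\ge1$. Hence $F_k(\delta)/M_k\ge\sqrt\omega\,t-C\omega$ for every $\delta$.

Since $\sum_kF_k(\delta_k)\le0$ and the $M_k$ are comparable, $\frac1K\sum_k\|\delta_k\|\le C\sqrt\omega$. Therefore
$$
\|a\|^2=\frac1K\sum_k\|\Sigma_k^{1/2}a\|^2\le\sqrt2\,\|a\|\cdot\frac1K\sum_k\|\delta_k\|,
$$
and $\|a\|\le C\sqrt\omega$. Replacing $b_k$ by $0$ cannot decrease $F_k$, so the upper bound in (11) gives $F_k(\delta_k)\le C\omega M_k$. The lower bounds on $F_k$ then give $\|\delta_k\|^2\le C\omega$.

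By (9) and (G4), $\|\gamma_k\|_1=\nu_k(\xi_k-G_k\delta_k)\in[M_k/2,2M_k]$. Sparsity gives $\|\gamma_k\|^2\ge\|\gamma_k\|_1^2/n\ge c/\Lambda$. Since $\|Z_k\gamma_k\|\le C\sqrt n$, (G2) gives $\|\gamma_k\|\le C$.

For the last assertion we use crude moment bounds. Let $W=\|w^*\|_1+\sum_k\|w_k\|_1$, and let $D_k$ be the largest column norm of $X_k$. The choice $a=0$, $b_k=0$, $\gamma_k=Z_k^\dagger\xi_k$ is feasible, so
$$
W\le(K+1)n+\sqrt m\sum_k\|Z_k^\dagger\xi_k\|.
$$
We have the following three estimates.

- Each $\|Z_k^\dagger\xi_k\|^2$ is distributed as a ratio $\chi_n^2/\chi^2_{m-n+1}$ of independent variables. Thus $(\mathbb EW^{12})^{1/12}\le Cn^2$.
- Since $\log d\le n$, we have $(\mathbb ED_k^{12})^{1/12}\le C\sqrt n$.
- We have $\|G_k^\dagger\|^2\le\operatorname{tr}(G_k^\top G_k)^{-1}$, a sum of $q$ inverse $\chi^2_{n-q+1}$ variables. Thus $\mathbb E\|G_k^\dagger\|^{12}\le C$.

Now $\|\delta_k\|\le\|G_k^\dagger\|(\|\xi_k\|+D_kW)$ by (9). Jensen's inequality gives $|\hat w_j|\le\frac1K\sum_k|w_{kj}|$, so both $\|w_k-w^*\|$ and $\|\hat w-w^*\|$ are at most $W$. The training residual of $\hat\theta$ is $X_k(w_k-\hat w)$, which has norm at most $2D_kW$. By Hölder's inequality, each of the three risks has second moment at most $Cn^{10}$. Cauchy–Schwarz and Lemma B.1 finish the proof. $\square$

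### B.3 The Effect of Averaging

**Lemma B.3.** *Let $(u_k,v_k)$ be independent pairs of nonnegative random variables, where each pair has the same law as $(v_k,u_k)$. Then*
$$
\mathbb E\Big[\Big(\sum_ku_k\Big)^L-\Big(\sum_kv_k\Big)^L\Big]^2\ge\sum_k\mathbb E\big(u_k^L-v_k^L\big)^2 .
$$

*Proof.* Condition on the maximum $\alpha_k$ and minimum $\beta_k$ of each pair. The orders within the pairs are given by independent uniform signs $\zeta_k$, where $\zeta_k=1$ assigns $\alpha_k$ to $u_k$. Let $Y$ be the expression in square brackets.

For $t\ge0$, we have $(t+\alpha_k)^L-(t+\beta_k)^L\ge\alpha_k^L-\beta_k^L$. So changing $\zeta_k$ from $-1$ to $1$ increases $Y$ by at least $2(\alpha_k^L-\beta_k^L)$. Hence $\mathbb E[\zeta_kY]\ge\alpha_k^L-\beta_k^L$, and Bessel's inequality gives the claim. $\square$

**Lemma B.4.** *Fix $\gamma_1,\dots,\gamma_K\in\mathbb R^m$ with at most $n$ nonzero entries each, and fix an index $k$. Let $\tilde\gamma_k=\gamma_k$. For $l\ne k$, let $\tilde\gamma_l=\Pi_l\gamma_l$, where the $\Pi_l$ are independent uniform signed permutation matrices. Let $\Gamma=K^LP_L(\tilde\gamma_1,\dots,\tilde\gamma_K)$. Let $\Gamma_0$ be the same vector with $\gamma_k$ replaced by $0$, and let $e=\Gamma-\Gamma_0-\gamma_k$. With $V=\sum_l\|\gamma_l\|^2$:*

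*(a) $V\le\mathbb E\|\Gamma\|^2\le(1+C\rho)V$.*

*(b) $\mathbb E\Gamma_0=0$, $\ \mathbb E\Gamma_0\Gamma_0^\top=m^{-1}\mathbb E\|\Gamma_0\|^2I_m$, and $\mathbb E\|\Gamma_0\|^2\le CV$.*

*(c) The vector $e$ is supported in the support of $\gamma_k$, and $\mathbb E\|e\|_i^i\le C\rho\max_l\|\gamma_l\|_i^i$ for $i=1,2$.*

*Proof.* Let $n_j$ count the clients with $\tilde\gamma_{lj}\ne0$. Each of $|\Gamma_j|$, $|\Gamma_{0j}|$ and $|\gamma_{kj}|$ is at most $H_j=(\sum_l|\tilde\gamma_{lj}|^{1/L})^L$. By Hölder's inequality,
$$
H_j^i\le n_j^{2L}\sum_l|\tilde\gamma_{lj}|^i\qquad(i=1,2). \tag{12}
$$
The number of randomized clients that use a given coordinate is stochastically dominated by $B\sim\operatorname{Bin}(K,n/m)$. Since $Kn/m\le2\rho$,
$$
\mathbb E(1+B)^{2L}\le\mathbb E\exp(2LB)\le1+C\rho. \tag{13}
$$

(a) The map $P_L$ commutes with a common signed permutation. So randomizing $\gamma_k$ as well does not change the law of $\|\Gamma\|$. For the upper bound, condition on $\tilde\gamma_l$ in the $l$th term of (12), and apply (13). For the lower bound, condition on the unsigned permutations and apply Lemma B.3 in each coordinate.

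(b) The law of $\Gamma_0$ is invariant under signed permutations, which gives the two identities. The bound is (a) with $\gamma_k=0$.

(c) We have $e_j=0$ unless $\gamma_{kj}\ne0$ and $n_j\ge2$. Always $|e_j|\le3H_j$. Sum (12) over these coordinates. By (13), $\mathbb E[(1+B)^{2L}\mathbf 1_{B\ge1}]\le C\rho$, so the term $l=k$ contributes at most $C\rho\|\gamma_k\|_i^i$.

For $l\ne k$, the count $n_j$ is at most $2$ plus a variable that is independent of $\Pi_l$ and dominated by $B$. Also $\mathbb E|\tilde\gamma_{lj}|^i=\|\gamma_l\|_i^i/m$. There are at most $nK$ such pairs $(j,l)$, which proves (c). $\square$

### B.4 Completing the Proof

**The signal.** For $t,t_1,\dots,t_K\ge0$,
$$
\Big|\Big(\frac1K\sum_kt_k^{1/L}\Big)^L-t\Big|\le\frac LK\sum_k|t_k-t|. \tag{14}
$$
Jensen's inequality bounds the power mean from above, which also settles the case $t=0$. For the lower bound with $t>0$, use $t_k^{1/L}\ge t^{1/L}(1-(t-t_k)^+/t)$ and Bernoulli's inequality.

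Apply (14) to positive and negative parts. Then $\hat b=(\hat w-w^*)_J$ satisfies $\|\hat b\|\le\frac LK\sum_k\|b_k\|$. Put $\hat\delta_k=(\Sigma_k^{1/2}a,\hat b)$ and $\hat\gamma=\hat w_{J^c}$. By Lemma B.2,
$$
R_k(\hat\theta)=1+\|\hat\delta_k\|^2+\|\hat\gamma\|^2,\qquad \|\hat\delta_k\|^2\le C\omega\ \text{ on }\mathcal G. \tag{15}
$$

**Decoupling the clients.** Fix $k$, and replace $Z_l$ by $Z_l\Pi_l^\top$ for every $l\ne k$. The law of the data is unchanged, and so are $S_k$ and $\mathcal G$. By uniqueness in (3), $a$ and all the $b_l$ are unchanged, while $\gamma_l$ becomes $\Pi_l\gamma_l$. In the expectations below we may therefore replace $\hat\gamma$ by $K^{-L}\Gamma$, and average over the $\Pi_l$ first. This step does not require the local models to be independent.

**Excess risk.** Let $\bar V=\frac1K\sum_k\mathbb E[\|\gamma_k\|^2\mathbf 1_{\mathcal G}]$. By (9) and Lemma B.2,
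$$
c/\Lambda\le\bar V\le C,\qquad \bar V\le\mathcal E_{\rm loc}\le\bar V+C\omega .
$$
By (15) and Lemma B.4(a),
$$
K^{1-2L}\bar V\le\mathcal E\le(1+C\rho)K^{1-2L}\bar V+C\omega .
$$
These inequalities prove (6) and (7).

**Generalization error.** Work on $\mathcal G$ and omit the index $k$. Put $r=\xi-G\hat\delta$, $\chi=\|\xi\|^2/n$ and $Q(x)=\|x\|^2-\|Zx\|^2/n$. The training residual is $r-Z\hat\gamma$, so
$$
R_k(\hat\theta)-R_{S_k}(\hat\theta)=\Big(1+\|\hat\delta\|^2-\frac{\|r\|^2}n\Big)+\frac2n\langle r,Z\hat\gamma\rangle+Q(\hat\gamma). \tag{16}
$$
By (G1), (9), (15) and Lemma B.2, each of $\|r\|^2/n$, $\langle r,Z\gamma\rangle/n$ and $\|Z\gamma\|^2/n$ equals $\chi+O(\omega)$. In particular, the first term of (16) is $1-\chi+O(\omega)$.

Substitute $\hat\gamma=K^{-L}(\Gamma_0+\gamma+e)$. By (G2), Lemma B.2 and Lemma B.4(c),
$$
\mathbb E_\Pi\|Ze\|\le\tfrac32\sqrt n\,\mathbb E_\Pi\|e\|+C\sqrt\Lambda\,\mathbb E_\Pi\|e\|_1\le C\sqrt{n\rho}.
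$$
Since $\mathbb E_\Pi\Gamma_0=0$, the second term of (16) averages to $2K^{-L}(\chi+O(\omega+\sqrt\rho))$.

For the third term, Lemma B.4(b) and (G1) give
$$
\mathbb E_\Pi Q(\Gamma_0+\gamma)=Q(\gamma)+\Big(1-\frac{\|Z\|_F^2}{nm}\Big)\mathbb E_\Pi\|\Gamma_0\|^2=\|\gamma\|^2-\chi+O(K\omega).
$$
To account for $e$, define $\|x\|_Z^2=\|x\|^2+\|Zx\|^2/n$. Then
$$
|Q(x+e)-Q(x)|\le2\|x\|_Z\|e\|_Z+\|e\|_Z^2 .
$$
Lemma B.4(b) and (G1) also give $\mathbb E_\Pi\|\Gamma_0+\gamma\|_Z^2\le CK$. Since $\|e\|_1\le\sqrt n\|e\|$, (G2) and Lemma B.4(c) give
$$
\mathbb E_\Pi\|e\|_Z^2\le C\Lambda\rho\le CK\rho^{2/3},
$$
where we used $\Lambda=\log(K/\rho)\le3(K/\rho)^{1/3}$. By Cauchy–Schwarz, the third term of (16) averages to
$$
K^{-2L}\big(\|\gamma\|^2-\chi+O(K\omega+K\rho^{1/3})\big).
$$

Add the three terms, take expectations, and average over $k$. We have $\mathbb E[\chi\mathbf 1_{\mathcal G}]=1+O(1/n)$ and $K^{1-2L}\le K^{-L}$. The complement of $\mathcal G$ contributes $O(1/n)$. Hence
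$$
\Delta=2K^{-L}+K^{-2L}(\mathcal E_{\rm loc}-1)+O(\rho^{1/3}K^{-L}+\omega).
$$
This is (5), because $\Delta_{\rm loc}=1+\mathcal E_{\rm loc}$. The main term lies between $K^{-L}$ and $CK^{-L}$, and $1\le\Delta_{\rm loc}\le C$. This proves the last assertion of Theorem 4.1. The argument allowed any $p\ge0$, so it also proves Theorem 5.1. $\square$

## Appendix C. Proofs of Theorems 4.3 and 4.4

**Theorem 4.3.** If $w_j^*=0$, negating feature $j$ preserves the law of each dataset. So the pairs $(u_{kj},v_{kj})$ satisfy the hypothesis of Lemma B.3. Divide its conclusion by $K^{2L}$. $\square$

**Theorem 4.4.** Take $\sigma=1$. The upper bound in (8), and the first term of the lower bound, follow from Theorem 4.1.

For the second term, let $w^*$ have $s$ entries equal to $t=\sqrt{\Lambda/(8n)}$, and fix one such coordinate $j$. Let $\mathbb E_0$ refer to the model in which $w_j^*$ is replaced by $0$. In that model, $j$ is one of at least $d/2$ exchangeable null coordinates. Thus (7) gives $\mathbb E_0w_{1j}^2\le C/d$.

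Let $\mathcal L$ be the likelihood ratio of the original model to this one, for the single dataset $S_1$. For a standard Gaussian $g$,
$$
\mathbb E_0\mathcal L^2=\big(\mathbb E\exp(t^2g^2)\big)^n=(1-2t^2)^{-n/2}\le\exp(2nt^2)=(d/n)^{1/4}.
$$
Since $p=0$, the vector $w_1$ depends only on $S_1$. By Jensen's inequality and Cauchy–Schwarz,
$$
\mathbb E|\hat w_j|\le\mathbb E|w_{1j}|\le C(d/n)^{1/8}d^{-1/2}=Cn^{-1/2}(n/d)^{3/8}\le t/2 .
$$
Hence $\mathbb E(\hat w_j-t)^2\ge t^2/4$. Summing over the support gives $\mathcal E\ge s\Lambda/(32n)$, which completes (8).

The weighted arithmetic–geometric mean inequality gives
$$
\frac{K^{1-2L}}\Lambda+\frac{Ks\Lambda}N\ge\Big(\frac{K^{1-2L}}\Lambda\Big)^{\frac1{2L}}\Big(\frac{Ks\Lambda}N\Big)^{1-\frac1{2L}}=\Lambda^{1-\frac1L}\Big(\frac sN\Big)^{1-\frac1{2L}} .
$$
Since $\Lambda\ge1$, this proves the lower rate. Substituting the stated $K$ into (8) proves the upper rate. $\square$

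## Appendix D. Proof of Theorem 5.2

Take $\sigma=1$. A model with head $h$ and coefficients $w$ has excess risk $\|h-h^*\|^2+\|w-w^*\|^2$.

**(a)** By Appendix A, each client solves (3) on its own data. Adding $U_ka'$ to its labels adds $a'$ to its head $h_k$. Therefore $h_k-h^*$ equals $U_k^\dagger\xi_k$ plus a function of $(U_k,X_k,(I-U_kU_k^\dagger)\xi_k)$.

Given these triples, the vectors $U_k^\dagger\xi_k$ are independent and centered, with covariances $(U_k^\top U_k)^{-1}$. Convexity of the trace of the inverse gives
$$
\mathcal E\ge\frac1{K^2}\sum_k\mathbb E\operatorname{tr}(U_k^\top U_k)^{-1}\ge\frac1{nK^2}\sum_k\operatorname{tr}\Sigma_k^{-1}.
$$

**(b)** Stack the data into $U$, $X$ and $\xi$. Zero training loss means
$$
\xi=U(h-h^*)+X(w-w^*). \tag{17}
$$
On $\mathcal G$, we have $\|\xi\|^2\ge N/2$ and $\|Ua'\|^2\le4n\sum_k\langle a',\Sigma_ka'\rangle=4N\|a'\|^2$ for all $a'$. With probability at least $1/2$, these bounds hold together with $\|X\|\le2\sqrt d$. On that event, (17) forces the excess risk to be at least $cN/d$.

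**(c)** Continuous aggregation is the flow (2) for one client holding all the data. By Appendix A, its limit satisfies (17), and $w$ has at most $N$ nonzero entries. Thus $\|w-w^*\|_1\le\sqrt{2N}\|w-w^*\|$. The proof of (G2), applied to the $N\times d$ matrix $X$, gives
$$
\|X(w-w^*)\|\le C\sqrt{N\log(d/N)}\,\|w-w^*\| .
$$
With probability at least $1/2$, this holds together with $\mathcal G$. On that event, (17) forces the excess risk to be at least $c/\log(d/N)$. $\square$
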